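# Bilevel Optimization with Lower-Level Uniform Convexity and Ordinary Derivatives: Optimal Exponents and a Universal Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Gong, Hao and Liu (2026) introduced a class of bilevel problems whose lower level is uniformly convex with exponent $p$. They find an $\epsilon$-stationary point with $\widetilde O(\epsilon^{-(5p-6)})$ calls to a stochastic oracle for derivatives in the variable $[y]^{\circ(p-1)}$. Both that oracle and their algorithm depend on $p$.

For every $p>2$, we determine the optimal exponent of $1/\epsilon$ on this class when the oracle returns ordinary derivatives. It is $p$ for exact values and gradients, $3p-2$ for gradients and Hessians with bounded variance, and $3p$ for gradients alone with bounded variance. Optimality refers to the class as a whole: for each $\gamma>0$ there are fixed problem constants for which no randomized algorithm lowers the exponent by $\gamma$. One algorithm attains all three rates up to logarithms, for all sufficiently small $\epsilon$, without knowing $p$ or any problem constant. For the original oracle we prove the lower bound $p+2$ on the exponent and match it when $2<p\le3$. The lower bounds come from one recursive construction whose dimension does not depend on $\epsilon$.

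## 1 Introduction

A bilevel problem asks for a decision $x$ whose quality depends on the solution of a second optimization problem:

$$\min_{x\in\mathbb R^{d_x}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y).\tag{1}$$

The usual goal is a point with $\|\nabla\Phi(x)\|\le\epsilon$. Such a point can be found efficiently when $g(x,\cdot)$ is strongly convex (Ghadimi and Wang, 2018), but it need not exist when $g(x,\cdot)$ is only convex (Chen et al., 2024).

Wu et al. (2026) found a class between these two cases, defined by *lower-level uniform convexity* (LLUC) with exponent $p$ and by regularity in the variable $z=[y]^{\circ(p-1)}$. On this class $\nabla\Phi$ is Hölder continuous with exponent $1/(p-1)$, and their algorithm UniBiO uses $\widetilde O(\epsilon^{-(5p-6)})$ oracle calls. They ask whether this rate is tight for $p>2$, and whether an algorithm can adapt to an unknown $p$.

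The two questions are linked by the oracle. Their oracle estimates derivatives in $z$ with bounded variance. This forces the noise in the ordinary derivative $\partial f/\partial y_i$ to vanish like $|y_i|^{p-2}$, exactly where the lower-level Hessian degenerates. The standard oracles of bilevel optimization make no reference to $p$ and give no such guarantee.

**What is the best possible rate under LLUC with ordinary derivatives, and can it be reached without knowing $p$?**

The main difficulty is the lower bound. The class bounds $d_y$ in terms of its constants (Lemma 3.4), so the usual high-dimensional hard instances do not fit into $y$. Moreover, $\Phi$ is rough only where a coordinate of $y^*$ is small, and such regions hold little function value. Rescaling a smooth hard instance into the region $|y_i|\approx\rho\le1$ gives a chain of only about $(\rho/\epsilon)^2$ steps, whatever $p$ is.

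We therefore use many scales at once. Each step along a hidden path at one scale stays locked until a complete problem at the next finer scale has been solved. The fine coordinates are then reused for a new problem. Our contributions are as follows.

- We prove lower bounds for all randomized algorithms under four oracles (Theorem 4.1). For three of them, the lower-level function is known, noiseless, and equal to Example 4 of Wu et al.
- We give an algorithm that matches the three exponents for ordinary derivatives (Theorem 5.1). Its only numerical input is $\epsilon$. It uses a secant formula for the hypergradient in which $p$ cancels.
- For the oracle of Wu et al., we show that $5p-6$ is not optimal for any $p>2$, and that the optimal exponent is $p+2$ when $2<p\le3$ (Theorem 5.2).

| Oracle | Earlier exponent | Our upper bound | Our lower bound |
|---|---|---|---|
| Exact values and gradients | – | $p$ | $p-\gamma$ |
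| Noisy gradients and Hessians | – | $3p-2$ | $3p-2-\gamma$ |
| Noisy gradients | – | $3p$ | $3p-\gamma$ |
| Noisy derivatives in $z$ | $5p-6$ | $3p-2$; $\;p+2$ if $p\le3$ | $p+2-\gamma$ |

*Table 1: Exponents of $1/\epsilon$ for $p>2$. The number $\gamma>0$ is arbitrary. The constants and dimension of the hard instances depend on $(p,\gamma)$ but not on $\epsilon$.*

## 2 Related Work

**Bilevel Optimization with Lower-Level Strong Convexity.** For $p=2$, the optimal exponents are $2$ with exact oracles and $4$ with noisy Hessians. The lower bounds are inherited from Carmon et al. (2020) and Arjevani et al. (2023). With noisy gradients alone the exponent is $6$. Kwon et al. (2024) proved this for a locally unbiased oracle, and Gu et al. (2026) and Pan and Yang (2026) proved it for the standard one. We borrow two devices from this literature. The first multiplies the informative term by a rare Bernoulli variable (Arjevani et al., 2023). The second moves that term into the lower level through an extra coordinate (Gu et al., 2026; Pan and Yang, 2026). Their chains have length $\epsilon^{-2}$ and growing dimension. Ours has length nearly $\epsilon^{-p}$ and fixed dimension.

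**Lower Bounds in Fixed Dimension.** Hidden paths were used for stationary points by Vavasis (1993), Bubeck and Mikulincer (2020), and Hollender and Zampetakis (2023). Hubáček and Yogev (2017) embed paths that carry both successor and predecessor information, as ours do. Two recent preprints (arXiv:2612.42959 and arXiv:2612.46252) insert short random paths into longer ones to obtain lower bounds for smooth functions. Those results assume one smoothness constant for the whole domain. Our construction must use a different one in each group of coordinates to exceed the exponent $2$.

**Hölder-Smooth and Universal Methods.** Gradient methods use $O(\epsilon^{-(1+\nu)/\nu})$ exact gradients when the gradient is $\nu$-Hölder (Cartis et al., 2017). For $\nu=1/(p-1)$ this is $\epsilon^{-p}$, and our outer loop is of this standard type. Methods that adapt to an unknown exponent go back to Nesterov (2015). Under LLUC the hypergradient formula itself contains $p$, so adapting the step size is not enough. We know of no earlier lower bound specific to LLUC, and no earlier algorithm for it that does not use $p$.

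## 3 Preliminaries

Throughout, $p>2$ and $q=p-1$. Norms are Euclidean or spectral unless marked, and $e_i$ is the $i$-th unit vector. Let $S(t)=\operatorname{sgn}(t)|t|^q$, applied coordinatewise to vectors. We write $z=S(y)=[y]^{\circ(p-1)}$ and $z^*(x)=S(y^*(x))$. Regarding functions of $y$ as functions of $z$, set

$$J(x,y)=\partial_z\nabla_yg(x,y),\qquad v(x,y)=\nabla_zf(x,y).$$

The matrix $\nabla_{xy}g$ has size $d_x\times d_y$. The notation $\widetilde O$ hides powers of $\log(1/\epsilon)$.

### 3.1 The Problem Class

The next two assumptions are Assumptions 3.2 and 3.3 of Wu et al. (2026). We merge all their upper constants into one number $L$ and start at $x=0$.

**Assumption 3.1.** The function $g$ is continuously differentiable, and for all $x,y,y'$:

- (i) $g(x,y')\ge g(x,y)+\langle\nabla_yg(x,y),y'-y\rangle+\frac\mu p\|y'-y\|^p$.
- (ii) $\|\nabla_{yy}g\|\le L+L\|\nabla_yg\|$.
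- (iii) $\nabla_{xy}g$ and $J$ exist, have norm at most $L$, and are $L$-Lipschitz in $(x,y)$.
- (iv) Every eigenvalue of $J$ is at least $\mu$.

**Assumption 3.2.** The derivatives $\nabla_xf$ and $v$ exist and are $L$-Lipschitz in $(x,y)$. Also $\|v\|\le L$ and $\Phi(0)-\inf\Phi\le L$.

Let $\mathcal P(p,\mu,L)$ be the set of all such pairs $(f,g)$, in all dimensions.

### 3.2 Oracles

**Definition 3.3.** A call at $(x,y)$ returns the following quantities.

| Oracle | Response | Exponent $\alpha$ |
|---|---|---|
| EX | values and gradients of $f$ and $g$ | $p$ |
| SO | $\nabla F,\ \nabla G,\ \nabla_{xy}G,\ \nabla_{yy}G$ | $3p-2$ |
| FO | $\nabla F,\ \nabla G$ | $3p$ |
| GEN | $\nabla_xF,\ \nabla_zF,\ \nabla_yG,\ \nabla_{xy}G,\ \partial_z\nabla_yG$ | $p+2$ |

Here $F$ and $G$ are random functions drawn afresh at each call. Each returned derivative is unbiased for the corresponding derivative of $f$ or $g$, with mean squared error at most $\sigma^2$.

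**Remark:** GEN is the oracle of Wu et al., who also assume that $\nabla_yG$ has light tails. That assumption makes no difference here. Our upper bounds do not use it, and our hard instance for GEN has $G=g$.

**Lemma 3.4.** On $\mathcal P(p,\mu,L)$ the following hold, with constants that depend only on $(p,\mu,L)$.

- (a) $d_y\le(pL/2\mu)^{2/(p-2)}$, $\|J^{-1}\|=O(1)$ and $\|y^*(x)\|=O(1)$.
- (b) $\|\nabla_yg(x,y)\|=\Theta(\|z-z^*(x)\|)$. The map $z^*$ is $C^1$, with bounded Jacobian $-J^{-1}(\nabla_{xy}g)^\top$.
- (c) The map $\overline\nabla=\nabla_xf-\nabla_{xy}g\,J^{-\top}v$ is $O(1)$-Lipschitz in $(x,y)$, and $\nabla\Phi(x)=\overline\nabla(x,y^*(x))$. If $\|x-x'\|\le1$, then $\|\nabla\Phi(x)-\nabla\Phi(x')\|=O(\|x-x'\|^{1/q})$.

Part (c) is the implicit differentiation theorem of Wu et al. Appendix A proves the lemma without assuming that $J$ is symmetric.

## 4 Lower Bounds under LLUC

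**Theorem 4.1.** Fix $p>2$ and $\gamma\in(0,1)$. There are $\mu,L>0$, depending only on $(p,\gamma)$, with the following property. Take any of the four oracles, its exponent $\alpha$, any $\sigma>0$, and any sufficiently small $\epsilon$. For every randomized algorithm that makes at most $\epsilon^{-\alpha+\gamma}$ calls, there are an instance in $\mathcal P(p,\mu,L)$ and an oracle of that type on which the output $\hat x$ satisfies

$$\Pr\big(\|\nabla\Phi(\hat x)\|>2\epsilon\big)\ge3/4 .$$

The dimensions $d_x$ and $d_y$ are at most an absolute constant times $p^4/\gamma^2$.

**Remark:** In particular, $\mathbb E\|\nabla\Phi(\hat x)\|>\epsilon$. The proof lets each call reveal the sampled functions on an arbitrarily small neighborhood of the query. Exact derivatives of higher order therefore do not improve the exponent $p$.

### 4.1 The Hard Function

Fix $K=\lceil24p^2/\gamma\rceil$ and $n=4K$. Let $m$ be a large integer and $M=10m$. In this section and in Appendix B, asymptotic notation refers to $m\to\infty$, with constants depending only on $(p,K)$.

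**Cutoffs.** Let $\chi:\mathbb R\to[0,1]$ be smooth, even, and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[0,5/4]$ and $\chi=0$ on $[7/5,\infty)$. Define

$$\varsigma(s)=\int_0^s\chi(\zeta/2)\,d\zeta,\qquad \omega(s)=\int_0^{|s|}(1-\chi(\zeta))\,d\zeta,\qquad \phi(s)=-\int_{|s|}^\infty(1-\chi(40m\zeta))\,\chi(\zeta/2)\,d\zeta .$$

Then $|\varsigma|\le3$, and $\varsigma(s)=s$ for $|s|\le2$. Also $-3\le\phi\le0$, and $\phi'(s)=\operatorname{sgn}s$ for $\frac1{16m}\le|s|\le\frac52$.

Let $\vartheta:\mathbb R\to[0,1]$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-\frac{44}{80}]$ and to $0$ on $[-\frac{43}{80},\infty)$.

Let $N$ be the convolution of $(1-|t|)_+$ with a smooth even probability density supported in $[-\frac14,\frac14]$. It is even, nonincreasing on $[\frac14,\infty)$, at most $\frac14$ for $|t|\ge\frac34$, and zero for $|t|\ge\frac54$. Moreover,

$$\sum_{j\in\mathbb Z}N(t-j)=1,\qquad\sum_{j\in\mathbb Z}jN(t-j)=t .$$

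Finally, set $\Lambda=1+30n(1+\|\chi'\|_\infty)$ and $W=80\Lambda m$.

**Variables and keys.** The variable $u\in\mathbb R^d$, with $d=K(5n+1)$, is divided into $K$ levels. Each level has one clock coordinate $c$ and five registers $R_0,\dots,R_4\in\mathbb R^n$. Let $k(i)$ be the level of coordinate $i$.

We use a tree whose root has level $K$. Call $\mathcal G=\{0,3,\dots,3m-3\}$ the set of *gates*. A node of level $k\ge2$ has one child of level $k-1$ for each gate. All nodes of a level share that level's coordinates.

Each node has keys $\kappa_1,\dots,\kappa_M$. All keys in the tree are independent and uniform on $\{\frac1{2m},\frac2{2m},\dots,\frac12\}^n$. Write $\delta_j=R_{j\bmod5}-\kappa_j$, and say that $u$ *touches* $\kappa_j$ if $\|\delta_j\|_\infty\le\frac1{5m}$. A fixed point touches a given key with probability at most $m^{-n}$.

For $1\le j\le M$, define two *bumps* and a *tilt*:

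$$\beta_j=\prod_{i=1}^n\chi(20m\delta_{j,i}),\qquad B_j=\prod_{i=1}^n\chi(10m\delta_{j,i}),\qquad T_j=\sum_{i=1}^n\phi(\delta_{j,i}).$$

We have $B_j=1$ wherever $\beta_j>0$, and both bumps vanish unless $u$ touches $\kappa_j$. For $j\le0$, put $\beta_j=B_j=1$ and $T_j=0$. For $j>M$, put $\beta_j=B_j=T_j=0$.

**Recursion.** Let $\lambda\in[0,1]$. A node of level $k$ defines a function $\psi$ of the coordinates of levels $1,\dots,k$. With $t=(M+2)\varsigma(c)$, set

$$A=\sum_{j\in\mathbb Z}j(1-2\beta_j)N(t-j),\qquad E=\sum_{j=0}^M\chi(t-j)B_j\big(T_{j-1}+T_j+\theta_jT_{j+1}+\psi^{(j)}\big),$$

$$\psi=\frac{\Lambda A+E}{W}-\frac12 .$$

The terms $\psi^{(j)}$ and $\theta_j$ are as follows.

- If $j\in\mathcal G$ and $k\ge2$, then $\psi^{(j)}$ is the function of child $j$, and $\theta_j=\vartheta(\psi^{(j)})$.
- If $j\in\mathcal G$ and $k=1$, then $\psi^{(j)}=0$ and $\theta_j=\lambda$.
- If $j\notin\mathcal G$, then $\psi^{(j)}=0$ and $\theta_j=1$.

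Write $\psi_\lambda$ for the function of the root, and set

$$w_i=W^{k(i)-K},\qquad\Psi_\lambda(u)=\psi_\lambda(u)+\sum_iw_i\,\omega(u_i).$$

**Blocks.** Split the keys of each node into $m$ blocks, one per gate. Gate $j<3m-3$ owns $\{\kappa_{j+1},\kappa_{j+2},\kappa_{j+3}\}$. The final gate owns the node's *last block* $\{\kappa_{3m-2},\dots,\kappa_M\}$.

Number all blocks recursively from the root. For each gate in increasing order, first list the blocks in the subtree of its child, if any, and then its own block. There are $m^K$ blocks of level 1 and at most $20m^K$ keys in all. The root's last block is listed last.

### 4.2 Proof Sketch

When the registers match none of the keys with indices near $t$, we have $A=t$. When they match all of them, we have $A=-t$. The keys thus mark a hidden tunnel that leads downhill.

Inside the bump of one key, the tilts point to that key and its two neighbors. This removes stationary points from the walls of the tunnel. At a gate, the forward tilt is switched on only after the child's function has been driven low. Until then, the child supplies the nonzero gradient.

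**Lemma 4.2 (Regularity).** For $\lambda\in[0,1]$:

- (a) $-1\le\psi_\lambda\le0$.
- (b) $u_i\partial_i\psi_\lambda\ge0$ if $|u_i|\ge1$, and $\partial_i\psi_\lambda=0$ if $|u_i|>7/2$.
- (c) A partial derivative of $\psi_\lambda$ of order $s\le4$ in $(u,\lambda)$ is $O(m^sw_i)$ if it involves $u_i$. It is $O(m^sW^{1-K})$ if it involves $\lambda$.

**Remark:** The factor $m^s$ does not grow with $K$, while the number of blocks is at least $m^K$. This is why the loss $\gamma$ tends to zero as $K$ grows.

**Lemma 4.3 (Large gradient).** If $u$ touches no key in the root's last block, then $|\partial_i\Psi_1(u)|\ge w_i/W$ for some $i$.

Let $\psi_\lambda^{[b]}$ be the root function after the bumps and tilts of all keys in blocks numbered above $b$ have been replaced by zero. It depends only on the first $b$ blocks.

**Lemma 4.4 (One block at a time).** Suppose $u$ touches no key in a block numbered above $b$. Then $\psi_\lambda=\psi_\lambda^{[b+1]}$ near $u$. If block $b+1$ has level 1, then also $\psi_0=\psi_0^{[b]}$ near $u$.

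To prove Theorem 4.1, we place coordinate $u_i$ at the scale $y_i\approx w_i^{1/p}$. Lemma 4.2(c) then gives exactly the regularity that Assumption 3.2 requires. The finest scale is $r=W^{-(K-1)/p}$, which is slightly larger than $\epsilon$, and there are more than $r^{-p}$ blocks of level 1.

Those blocks are revealed only by $\psi_1-\psi_0$, which has size about $r^p$. Its gradient has size about $r$ in $z$ and $r^{p-1}$ in $y$. After it is moved into the lower level, its gradient has size about $r^p$. Noise can therefore hide each block for $r^{-2}$, $r^{-(2p-2)}$ or $r^{-2p}$ calls, respectively. Appendix B gives the full proof.

## 5 Algorithm and Convergence Analysis

### 5.1 Algorithm Design

The classical hypergradient formula inverts $\nabla_{yy}g$, which may be singular. We replace derivatives in $y$ by secants. For a function $\varphi$, let

$$\partial_i^h\varphi=\frac{\varphi(x,y+he_i)-\varphi(x,y)}h .$$

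Define matrices $H,C$ and a vector $s$ by

$$He_i=\partial_i^h\nabla_yg,\qquad Ce_i=\partial_i^h\nabla_xg,\qquad s_i=\partial_i^hf .$$

Both $H$ and $s$ contain the same diagonal factor, which depends on $p$ and cancels in $H^{-\top}s$. The only other quantity that depends on $p$ is a step size of order $\epsilon^{q}$, up to logarithms. We read it off from the growth of $\nabla_yg$ at one distant point.

Let $\ell=\log(1/\epsilon)$. To *estimate a mean to accuracy $\delta$*, take the geometric median of $\lceil\ell^2\rceil$ averages, each of $\lceil\ell/\delta^2\rceil$ samples. The secants are estimated as follows.

- With EX, compute them exactly.
- With SO, estimate $\partial_i^h\varphi$ as the mean of $\partial_{y_i}\varphi(x,y+Uhe_i)$, where $U$ is uniform on $[0,1]$.
- With FO, do the same for $s$. For $H$ and $C$, estimate $\nabla g$ at both endpoints to accuracy $h\delta$.

**Algorithm 1** (input: $\epsilon$)

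1. Set $h=\epsilon/\ell$, $x=0$ and $y=0$.
2. Estimate $\nabla_yg(0,\ell^2h^{-1}e_1)$ to accuracy $1$. Let $\tau$ be the reciprocal of the norm of the estimate.
3. Compute an estimate $\hat g$ of $\nabla_yg(0,y)$ to accuracy $\tau$. If $\|\hat g\|>4\tau$, set $y\leftarrow y-\hat g/\ell$ and repeat this step.
4. At $(x,y)$, compute estimates $\hat f_x,\hat g,\hat H,\hat C,\hat s$ of $\nabla_xf,\nabla_yg,H,C,s$ to accuracy $\tau$.
5. Set $\widehat\nabla=\hat f_x-\hat C\hat H^{-\top}\hat s$. If $\|\widehat\nabla\|\le\epsilon/2$, return $x$.
6. Set $y\leftarrow y-\hat H^{-1}\hat g/\ell$ and $x\leftarrow x-\tau\widehat\nabla/\|\widehat\nabla\|$. Go to step 4.

### 5.2 Main Results

In this section and in Appendix C, asymptotic notation refers to $\epsilon\to0$. Constants and the threshold $\epsilon_0$ depend only on $(p,\mu,L,\sigma)$.

**Theorem 5.1.** Let $p>2$ and $\epsilon\le\epsilon_0$. On every instance in $\mathcal P(p,\mu,L)$, with probability at least $1-\epsilon$, Algorithm 1 returns a point with $\|\nabla\Phi(x)\|\le\epsilon$ after

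$$\widetilde O(\epsilon^{-p})\ \text{calls to EX},\qquad\widetilde O(\epsilon^{-(3p-2)})\ \text{calls to SO},\qquad\text{or}\qquad\widetilde O(\epsilon^{-3p})\ \text{calls to FO}.$$

**Theorem 5.2.** If $p$ is known, the same guarantee can be obtained with $\widetilde O(\epsilon^{-(3p-2)})$ calls to GEN for every $p>2$. If $2<p\le3$, then $\widetilde O(\epsilon^{-(p+2)})$ calls to GEN suffice.

**Remark:** Theorem 4.1 applies to algorithms that know $p$, so adapting to $p$ costs nothing in the three exponents of Theorem 5.1. As $p\downarrow2$, they tend to the known values $2$, $4$ and $6$. Noisy Hessians lower the exponent by exactly $2$ for every $p$. For $p\le3$, the vanishing noise of GEN lowers it by a further $2(p-2)$. Algorithm 1 replaces unknown constants by powers of $\ell$, which is why $\epsilon$ must be small.

### 5.3 Proof Sketch

Let $\Sigma$ be the diagonal matrix with entries $\Sigma_i=[S(y_i+h)-S(y_i)]/h$. Call the estimates at $(x,y)$ *accurate* if

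$$\hat H=(J+O(h))\Sigma,\quad\hat s=\Sigma(v+O(h)),\quad\hat C=\nabla_{xy}g+O(h),\quad\hat f_x=\nabla_xf+O(h),\quad\hat g=\nabla_yg+O(h^q/\ell).\tag{2}$$

The algorithm maintains the invariant

$$\|z-z^*(x)\|_\infty\le h^q.\tag{3}$$

**Lemma 5.3 (Initialization).** Suppose the estimates in steps 2 and 3 meet their accuracies. Then $\tau=\Theta((h/\ell^2)^q)$, and step 3 ends after $\widetilde O(\epsilon^{-(p-2)})$ updates at a point satisfying (3).

**Lemma 5.4 (One iteration).** Suppose (2) and (3) hold and $\tau=\Theta((h/\ell^2)^q)$. Then $\|\widehat\nabla-\nabla\Phi(x)\|=O(h)$. If step 6 is executed, it moves $(x,z)$ by $O(h^q)$, preserves (3), and decreases $\Phi$ by at least $\tau\epsilon/4$.

There are thus $\widetilde O(\epsilon^{-p})$ iterations. The theorems follow by counting the calls needed to obtain (2), which we do in Appendix C.

## 6 Conclusion

Over the LLUC class with $p>2$, the optimal exponents for ordinary derivatives are $p$, $3p-2$ and $3p$, and they can be attained without knowing $p$. Our lower bounds approach these values as the problem constants and the dimension grow. We have not determined the exponents for a prescribed $d_y$ or the best dependence on $L/\mu$. For GEN with $p>3$, our upper and lower bounds do not meet, and we claim optimality for neither.

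## Appendix A: Proofs in Section 3

For real $t$ and $t'$,

$$|S(t')-S(t)|=\Theta\big(|t'-t|\,(|t|+|t'-t|)^{q-1}\big),\tag{4}$$

with constants depending only on $q$. The upper bound is the mean value theorem. For the lower bound, treating equal and opposite signs separately gives $|S(t')-S(t)|\ge\frac12|t'-t|\max(|t|,|t'|)^{q-1}$. The maximum is at least $(|t|+|t'-t|)/3$. In particular, (4) gives $|t'-t|=O(|S(t')-S(t)|^{1/q})$.

**Proof of Lemma 3.4.** (a) Apply Assumption 3.1(i) in both directions to the points $0$ and $\mathbf 1$. Since $S(\mathbf 1)=\mathbf 1$ and $\|J\|\le L$,

$$\frac{2\mu}p\,d_y^{p/2}\le\langle\nabla_yg(x,\mathbf 1)-\nabla_yg(x,0),\mathbf 1\rangle\le Ld_y .$$

This bounds $d_y$. Next, $\|J^{-1}\|\le\|J\|^{d_y-1}/\det J\le L^{d_y-1}/\mu^{d_y}$. Finally, $\nabla_{yy}g=J\operatorname{diag}(q|y_i|^{q-1})$, so Assumption 3.1(ii) at $y^*$ gives $q\|y^*\|_\infty^{q-1}\le L\|J^{-1}\|$.

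(b) By uniform convexity, $z\mapsto\nabla_yg(x,S^{-1}(z))$ is a bijection of $\mathbb R^{d_y}$. It is $C^1$, and both $J$ and $J^{-1}$ are bounded, so it is bi-Lipschitz. It is also jointly $C^1$ in $(x,z)$, and the implicit function theorem gives the Jacobian of $z^*$.

(c) The formula is the chain rule in $(x,z)$. The factors $\nabla_{xy}g$, $J^{-\top}$ and $v$ are bounded and Lipschitz, so $\overline\nabla$ is Lipschitz. By (b) and (4), $\|y^*(x)-y^*(x')\|=O(\|x-x'\|^{1/q})$. ∎

## Appendix B: Proofs in Section 4

### B.1 Proof of Lemma 4.2

We prove the statements for every node by induction on its level $k$, with $K$ replaced by $k$ in the weights.

(a) At most three terms of $E$ are active at any $t$, and each bracket lies in $[-9n-1,0]$. Hence

$$-\Lambda\le E\le0,\qquad|\partial_tE|\le\Lambda-1.\tag{5}$$

Also $|A|\le|t|+\frac54\le3M+8$. So $|\Lambda A+E|\le\Lambda(30m+9)\le W/2$.

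(b) We treat the three kinds of coordinate in turn.

*The clock.* If $|c|\ge1$, then $|t|\ge M+2$, so $E=0$ and $A=|t|$. Also $\varsigma'(c)=0$ for $|c|\ge3$. Both claims follow.

*The registers.* At a given $t$, only keys with $|t-j|<12/5$ occur. Their indices lie among five consecutive integers, so each register is compared with at most one key. A bump always multiplies a nonpositive quantity, and a tilt always multiplies a nonnegative one. This gives the following rule.

> **Sign rule.** If a register is compared with $\kappa_j$, then every term in the derivative of $\Lambda A+E$ with respect to its $i$-th coordinate is zero or has the sign of $\delta_{j,i}$.

Both claims follow, because keys lie in $[0,\frac12]^n$ and these terms vanish for $|\delta_{j,i}|\ge3$.

*Lower levels.* At most one gate $j$ has $\chi(t-j)\ne0$. If there is none, the derivative is zero. Otherwise,

$$\partial_i\psi=W^{-1}\chi(t-j)B_j\big(1+\vartheta'(\psi^{(j)})T_{j+1}\big)\,\partial_i\psi^{(j)}.\tag{6}$$

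The bracket is at least $1$, so both claims pass from the child to the node.

(c) Near any point, $\Lambda A+E$ is a sum of $O(1)$ products of bounded factors. The coefficients are $O(m)$ in $A$ and $O(1)$ in $E$. A derivative of order $s'$ of any factor is $O(m^{s'})$. For $\psi^{(j)}$ and $\vartheta(\psi^{(j)})$, this follows from the induction hypothesis and the chain rule. Dividing by $W=\Theta(m)$ shows that all derivatives of $\psi$ of order $s$ are $O(m^s)$. This settles the variables of level $k$, where we count $\lambda$ as a variable of level 1.

Now suppose the derivative involves a variable of level $k'<k$. Then $A$ contributes nothing. Every term from $E$ contains a derivative of $\psi^{(j)}$ that involves this variable, so by induction the term is $O(m^sW^{k'-k+1})$. Dividing by $W$ completes the induction. ∎

### B.2 Proof of Lemma 4.3

Suppose $u$ touches no key in the last block of a node. Then $j(1-2\beta_j)\ge-(3m-3)$ for all $j$, and $A$ is an average of these numbers. By (5),

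$$\psi(u)>-\tfrac{43}{80}\quad\text{if $u$ touches no key in the node's last block.}\tag{7}$$

**Claim.** Let $\lambda=1$ and $\|u\|_\infty\le2$. For a node of level $k$, either $\psi(u)\le-\frac{44}{80}$, or $|\partial_i\psi(u)|\ge W^{k(i)-k-1}$ for some $i$.

We use induction on $k$. Let $I=\{j\in\mathbb Z:j\le M,\ |t-j|<\frac54\}$. Since $dt/dc=M+2$ here, (5) shows that $|\partial_tA|\ge1$ implies $|\partial_c\psi|\ge1/W$.

*Case 1: $\beta_j=0$ for all $j\in I$.* Then $\partial_tA=1$.

*Case 2: $I\neq\emptyset$ and $\beta_j=1$ for all $j\in I$.* If $t\le M-\frac14$, then $\partial_tA=-1$. If $t\ge M+\frac14$, then $\partial_tA=1-2MN'(t-M)\ge1$. In the remaining range,

$$A=-t+2(M+1)N(t-M-1)\le-\frac M2+\frac34\le-4m,$$

and therefore $\psi\le-\frac{44}{80}$.

*Case 3: neither of the above.* There are $j,j'\in I$ with $|j-j'|\le1$, $\beta_j>0$ and $\beta_{j'}<1$. Then $j'\ge1$, $j\ge0$ and $\chi(t-j)B_j=1$. Some coordinate of $\delta_{j'}$ has absolute value in $[\frac1{16m},\frac52]$, so $T_{j'}$ has a partial derivative equal to $\pm1$.

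If $j'\le j$ or $\theta_j=1$, then $T_{j'}$ has coefficient $1$ in the $j$-th term of $E$. By the sign rule, the corresponding derivative of $\psi$ has absolute value at least $1/W$.

Otherwise $\theta_j<1$. Then $k\ge2$, $j$ is a gate, and $\psi^{(j)}>-\frac{44}{80}$. The induction hypothesis for the child and (6) give the required coordinate. This proves the claim.

To finish, note that $\omega'(u_i)$ vanishes for $|u_i|\le1$ and never has the sign opposite to $u_i$. By Lemma 4.2(b),

$$|\partial_i\Psi_1|=|\partial_i\psi_1|+w_i|\omega'(u_i)| .$$

If some $|u_i|>2$, this is at least $w_i$. Otherwise, apply the claim and (7) to the root. ∎

### B.3 Proof of Lemma 4.4

Work on the open set of points that touch no key in a block numbered above $b$. The bumps of those keys vanish there, so only their tilts need attention.

Let $\kappa_{j+1}$ be such a key in some node. Its tilt occurs only in the products

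$$B_{j+2}T_{j+1},\qquad B_{j+1}T_{j+1},\qquad B_j\theta_jT_{j+1}.$$

The first two vanish. If $j$ is not a gate, then $\kappa_j$ lies in the same block as $\kappa_{j+1}$, and the third vanishes too.

Suppose that $j$ is a gate and its block is numbered above $b+1$. Then the preceding block is untouched. There are three possibilities.

- The node has level at least 2. The preceding block is the last block of child $j$, so $\theta_j=0$ by (7).
- The node has level 1 and $j>0$. The preceding block contains $\kappa_j$, so $B_j=0$.
- The node has level 1 and $j=0$. Climb the tree until an ancestor is first reached through a gate $j'>0$. Such an ancestor exists because the block is not the first one. The preceding block contains that ancestor's key $\kappa_{j'}$. Its bump $B_{j'}$ vanishes, which removes the whole subtree from the root function.

The bound (7) uses only the vanishing of bumps and (5), and both remain true when tilts are replaced by zero. We may therefore remove these tilts one at a time without changing the root function. This proves the first statement.

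If block $b+1$ has level 1 and $\lambda=0$, its gate has $\theta_j=0$. Its tilts can then be removed as well. ∎

### B.4 Proof of Theorem 4.1

**Step 1: scaling.** Set

$$a=m^{-7},\qquad r=W^{-(K-1)/p},\qquad\epsilon_m=\frac{ar}{24W},\qquad\rho_i=\frac{w_i^{1/p}}{10},\qquad u_i=\frac{z_i}{\rho_i^q}-5 .$$

Thus $r/10\le\rho_i\le1/10$. Let $V_\lambda=a\Psi_\lambda(u)$, $D=V_1-V_0$, and $\bar\omega(x)=\sum_i\omega(x_i)$.

If $|u_i|\le4$, then $y_i\in[\rho_i,9\rho_i]$. On this range, each differentiation in $y_i$ contributes a scale factor $O(\rho_i^{-1})$, and each differentiation in $z_i$ contributes $O(\rho_i^{-q})$. Outside this range, every derivative of $D$ that involves coordinate $i$ vanishes. So does every derivative of $\nabla_zV_\lambda$ in that coordinate.

Since $\min(w_i,w_j)\le w_i^{q/p}w_j^{1/p}=O(\rho_i^q\rho_j)$, Lemma 4.2(c) gives

$$\|\nabla_zV_\lambda\|=O(am),\qquad\|\partial_y\nabla_zV_\lambda\|=O(am^2),\qquad\|\nabla_z^2V_\lambda\|=O(am^2r^{1-q}).\tag{8}$$

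Also $D=a\int_0^1\partial_\lambda\psi_\lambda\,d\lambda$ and $W^{1-K}=r^p$. Consider a derivative of $D$ with $s_1$ differentiations in $y$ and $s_2$ in $z$, in any order, where $s_1+s_2\le3$. By Lemma 4.2(c), it is

$$O(m^{-3}r^{p-s_1-qs_2}).\tag{9}$$

Finally, let $\pi=r^{\alpha-p}\le1$. Each oracle call draws an independent $\xi\sim\text{Bernoulli}(\pi)$.

**Step 2: the instance for EX, SO and GEN.** For $x,y\in\mathbb R^d$, let

$$f=V_1+\bar\omega(x),\qquad g=\frac1p\|y\|_p^p-\sum_iy_i\sin x_i .$$

Here $J=I$ and $z^*(x)=\sin x$. By (4), $g$ is uniformly convex with a modulus depending only on $(p,d)$. Also

$$\|\nabla_{yy}g\|\le q(1+\|z\|_\infty)\le q(2+\|\nabla_yg\|).$$

So Assumption 3.1 holds. Assumption 3.2 follows from (8), together with $\Phi\ge-a$ and $\Phi(0)\le5ad$. The constants can be chosen independently of $m$ and of the keys.

The hypergradient is

$$\partial_i\Phi(x)=\cos x_i\;\partial_{z_i}V_1(\sin x)+\omega'(x_i).$$

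If some $|x_i|\ge7/5$, then $|\partial_i\Phi|\ge1-O(am)\ge1/2$. Otherwise, $\cos x_i>1/6$ for all $i$. In that case, $\omega'(x_i)\ne0$ implies $|\sin x_i|>0.9$, so $|u_i|>4$ and $u_i$ has the sign of $x_i$. The two terms therefore never have opposite signs. Since $w_i/\rho_i^q\ge r$, Lemma 4.3 gives

$$\|\nabla\Phi(x)\|\ge\frac{ar}{6W}=4\epsilon_m\quad\text{unless $u(\sin x)$ touches a key in the root's last block.}\tag{10}$$

Take the samples $G=g$ and $F=V_0+(\xi/\pi)D+\bar\omega$, which are unbiased.

- For EX, we have $\pi=1$, so $F=f$.
- For GEN, we have $\pi=r^2$, and $\|\nabla_zD\|=O(m^{-3}r)$ by (9).
- For SO, we have $\pi=r^{2p-2}$, and $\|\nabla_yD\|=O(m^{-3}r^{p-1})$ by (9).

In the last two cases the variance is $O(m^{-6})$, which is at most $\sigma^2$ for large $m$.

**Step 3: the instance for FO.** Add one lower-level coordinate $y_0$, with $z_0=S(y_0)$. Let

$$\eta(y_0)=(y_0-r)\,\chi\big(4(y_0-r)/r\big),\qquad P=\eta(y_0)D,$$

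$$\tilde f=V_0+z_0+\bar\omega(x),\qquad\tilde g=\frac1p\|y\|_p^p-r^qy_0-\sum_{i\ge1}y_i\sin x_i-P .$$

The bound (9) holds for $P$ with one more factor of $r$. A derivative of $P$ vanishes unless $y_i\ge r/10$ for each differentiated coordinate. Thus

$$\|\nabla_yP\|=O(m^{-3}r^p),\qquad\|J-I\|=O(m^{-3}r),\qquad\|\partial_yJ\|=O(m^{-3}).\tag{11}$$

Let $Y=\operatorname{diag}(q|y_i|^{q-1})$. The entries of $\nabla_{yy}P$ are $O(m^{-3}r^{p-1})$, and they are supported on rows and columns with $Y_{ii}=\Omega(r^{p-2})$. For large $m$ this gives

$$\tfrac12Y\preceq\nabla_{yy}\tilde g\preceq\tfrac32Y .$$

Assumption 3.1(i) and (ii) now follow as in Step 2, and (iii) follows from (11). Where $Y$ is invertible, $J=\nabla_{yy}\tilde g\,Y^{-1}$ is similar to a symmetric matrix. By continuity its eigenvalues are real everywhere, and by (11) they are at least $1/2$. This gives (iv).

The optimality conditions and (11) give $z_i^*=\sin x_i+O(m^{-3}r^p)$ for $i\ge1$, and

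$$z_0^*=r^q+\eta'(y_0^*)D=r^q(1+o(1)).$$

Hence $|y_0^*-r|<r/4$, so $\eta'(y_0^*)=1$. The hyperobjective is therefore

$$\tilde\Phi(x)=V_1(z_1^*,\dots,z_d^*)+r^q+\bar\omega(x).$$

Together with (8), this verifies Assumption 3.2.

By Lemma 3.4(b) and (11), the Jacobian of $(z_1^*,\dots,z_d^*)$ is $\operatorname{diag}(\cos x)+O(m^{-3}r)$. Comparing with the function $\Phi$ of Step 2 and using (8),

$$\|\nabla\tilde\Phi-\nabla\Phi\|=O(m^{-3}r\cdot am)+O(am^2r^{1-q}\cdot m^{-3}r^p)=O\Big(\frac{ar}{m^2}+\frac{ar^2}m\Big)=o(\epsilon_m).$$

So (10) holds for $\tilde\Phi$ with $3\epsilon_m$ in place of $4\epsilon_m$.

Take the unbiased samples $F=\tilde f$ and $G=\tilde g+(1-\xi/\pi)P$. Since $\pi=r^{2p}$, (11) bounds the variance by $O(m^{-6})$.

**Step 4: the number of calls.** In every case, the response to a query is determined by $\xi$ and by $\psi_0$ and $\psi_1$ near the corresponding point $u$. When $\xi=0$, it does not depend on $\psi_1$.

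Let the algorithm make $Q\le r^{-\alpha}$ calls. We define a simulated run with a counter $b$ that starts at $0$.

- If $\xi=0$ and block $b+1$ has level 1, answer the call using $\psi_0^{[b]}$ and leave $b$ unchanged.
- Otherwise, answer using $\psi_0^{[b+1]}$ and $\psi_1^{[b+1]}$, and increase $b$ by one, up to the total number of blocks.

The counter depends only on the coins $\xi$. Fix the coins and the algorithm's random seed. Each simulated query is then a function of the blocks numbered at most the current $b$, and so is the point $u(\sin\hat x)$ given by the output. Each of these $Q+1$ points touches a given later key with probability at most $m^{-n}$.

Since $Q\le r^{-3p}=O(m^{3K-3})$, the probability of any such touch is at most

$$(Q+1)\cdot20m^K\cdot m^{-4K}=O(m^{-3}).$$

If no such touch occurs, Lemma 4.4 shows by induction that the simulated and real runs agree.

The counter passes a block of level 1 only when $\xi=1$. The expected number of such calls is $\pi Q\le r^{-p}=O(m^{K-1})$. By Markov's inequality, there are fewer than $m^K$ of them with probability $1-O(1/m)$. The counter then stays below the number of the root's last block.

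With probability $1-O(1/m)$, the point $u(\sin\hat x)$ therefore touches no key in that block. By Steps 2 and 3, the hypergradient at $\hat x$ then has norm at least $3\epsilon_m$. Averaging over the keys gives a fixed instance on which this has probability at least $3/4$.

**Step 5: the choice of $m$.** Take the largest $m$ with $\epsilon_m\ge\epsilon$. Then $\epsilon=\Theta(m^{-8-(K-1)/p})$, so

$$r=\Theta\big(\epsilon^{\,1-8p/(K-1+8p)}\big).$$

Since $\alpha\le3p$, we have $8p\alpha/(K-1+8p)<24p^2/K\le\gamma$. Hence $\epsilon^{-\alpha+\gamma}\le r^{-\alpha}$ for small $\epsilon$, and Step 4 applies. ∎

## Appendix C: Proofs in Section 5

### C.1 Proof of Lemma 5.3

By Lemma 3.4(a) and (b), $\|\nabla_yg(0,\ell^2h^{-1}e_1)\|=\Theta((\ell^2/h)^q)$. This gives the size of $\tau$.

The same lemma gives $\|\nabla_yg(0,0)\|=O(1)$. By uniform convexity, the set $\{y:g(0,y)\le g(0,0)\}$ has radius $O(1)$. On its unit neighborhood, $\nabla_yg$ and $\nabla_{yy}g$ are $O(1)$.

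When $\|\hat g\|>4\tau$, we have $\langle\nabla_yg,\hat g\rangle\ge\frac34\|\hat g\|^2$. For small $\epsilon$, each update therefore decreases $g(0,\cdot)$ by at least $\|\hat g\|^2/(2\ell)$. By convexity, Lemma 3.4(b) and (4),

$$g(0,y)-g(0,y^*)\le\|\nabla_yg\|\,\|y-y^*\|=O(\|\hat g\|^{p/q}).$$

Since $p/q<2$, each update multiplies this gap by at most $1-\Omega(\tau^{2-p/q}/\ell)$. The gap starts at $O(1)$, and it exceeds $\tau^2/\ell$ before any update. So the number of updates is $\widetilde O(\tau^{p/q-2})=\widetilde O(\epsilon^{-(p-2)})$.

At termination, $\|\nabla_yg\|\le5\tau$. Hence $\|z-z^*(0)\|=O(\tau)=o(h^q)$. ∎

### C.2 Proof of Lemma 5.4

**The hypergradient.** Write $\hat H=\hat J\Sigma$ and $\hat s=\Sigma\hat v$. By (2) and Lemma 3.4(a), $\hat J$ is invertible, and

$$\hat H^{-\top}\hat s=\hat J^{-\top}\hat v=J^{-\top}v+O(h).$$

Thus $\widehat\nabla=\overline\nabla(x,y)+O(h)$. By (3) and (4), $\|y-y^*(x)\|=O(h)$. Lemma 3.4(c) now gives $\widehat\nabla=\nabla\Phi(x)+O(h)$.

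Along the step in $x$, the hypergradient changes by $O(\tau^{1/q})=O(h)$. So $\Phi$ decreases by at least $\tau(\epsilon/2-O(h))\ge\tau\epsilon/4$.

**The invariant.** Let $w=z-z^*(x)$. Along the segment from $z^*(x)$ to $z$, the variable $y$ changes by $O(h)$. Hence $\nabla_yg=(J+O(h))w$, and

$$\hat w:=\hat J^{-1}\hat g=w+o(h^q).$$

By (4), $\Sigma_i=\Theta((|y_i|+h)^{q-1})$. The update changes $y_i$ by $-\hat w_i/(\ell\Sigma_i)$. Its absolute value $\delta_i$ is $O(h/\ell)$, and hence at most $h$. By (4) again, $z_i$ moves by

$$\Theta\left(\frac{|\hat w_i|}\ell\Big(\frac{|y_i|+\delta_i}{|y_i|+h}\Big)^{q-1}\right).\tag{12}$$

This is $O(h^q/\ell)$. So if $|w_i|\le h^q/2$, the new error in this coordinate is at most $3h^q/4$.

If $|w_i|>h^q/2$, then $\hat w_i$ has the sign of $w_i$ and size $\Theta(h^q)$. Thus $z_i$ moves toward $z_i^*(x)$ without passing it. The ratio in (12) is at least $1/2$ when $|y_i|\ge h$. When $|y_i|<h$, we have $\delta_i=\Theta(h/\ell)$, so the ratio is $\Omega(1/\ell)$. In either case, $z_i$ moves by $\Omega((h/\ell)^q)$.

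After the update of $y$, therefore,

$$\|z-z^*(x)\|_\infty\le h^q-\Omega((h/\ell)^q).$$

The update of $x$ moves $z^*$ by $O(\tau)=o((h/\ell)^q)$, so (3) is preserved. ∎

### C.3 Proof of Theorem 5.1

We use the following result of Minsker (2015). There are absolute constants $c_1,c_2>0$ with this property. For i.i.d. vectors in a Hilbert space with variance at most $\bar\sigma^2$, the geometric median of $k$ averages, each of at least $c_1\bar\sigma^2/\delta^2$ samples, is within $\delta$ of the mean with probability at least $1-e^{-c_2k}$.

Under (3) we have $\|y\|=O(1)$. So $\nabla_yf$, $\nabla_{yy}g$ and $\nabla_{xy}g$ are bounded on the sampled segments, and every sample has variance $O(1)$. Given that all earlier estimates succeeded, each estimate fails with probability $e^{-\Omega(\ell^2)}$.

Since $d_y=O(1)$, successful estimates in step 4 have error $O(\tau)$. Since $\|\Sigma^{-1}\|=O(h^{1-q})$, they satisfy (2).

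By Lemmas 5.3 and 5.4, a run without failures stops after at most

$$\widetilde O(\epsilon^{-(p-2)})+\frac{4L}{\tau\epsilon}=\widetilde O(\epsilon^{-p})$$

iterations. Its output satisfies $\|\nabla\Phi(x)\|\le\epsilon/2+O(h)\le\epsilon$. By a union bound, the probability of a failure is at most $\epsilon$ when $\epsilon$ is small.

One iteration uses $O(1)$ calls to EX. It uses $\widetilde O(\tau^{-2})=\widetilde O(\epsilon^{-(2p-2)})$ calls to SO, or $\widetilde O((h\tau)^{-2})=\widetilde O(\epsilon^{-2p})$ calls to FO. Multiplying by the number of iterations gives the three bounds. ∎

### C.4 Proof of Theorem 5.2

Multiplying a derivative in $z_i$ by $q|y_i|^{q-1}$ gives the derivative in $y_i$, and the variance stays $O(1)$ when $\|y\|=O(1)$. The distant query in step 2 uses only $\nabla_yG$, and the SO version never uses $\nabla_xG$. So GEN can run the SO version of Algorithm 1. This proves the first bound.

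Now let $p\le3$. Steps 2 and 3 cost $\widetilde O(\epsilon^{-(p-2)}\tau^{-2})=\widetilde O(\epsilon^{-(3p-4)})$ calls, and $3p-4\le p+2$.

In step 4, estimate $J$, $v$, $\nabla_{xy}g$ and $\nabla_xf$ directly to accuracy $h$, and set $\hat H=\hat J\Sigma$ and $\hat s=\Sigma\hat v$. This costs $\widetilde O(\epsilon^{-2})$ calls and gives all of (2) except the condition on $\hat g$. We maintain $\hat g$ by integrating second derivatives along the iterates, following Arjevani et al. (2020).

Divide the iterations into epochs of length $n_0=\lceil\epsilon^{-2}\rceil$. At the start of each epoch, estimate $\nabla_yg$ to accuracy $\tau$. Since $q\le2$, this costs $\widetilde O(\epsilon^{-4})$ calls per epoch.

After each step $(\Delta x,\Delta z)$, draw $n_1=\lceil\ell^6\rceil n_0$ independent copies of

$$X=(\nabla_{xy}G)^\top\Delta x+(\partial_z\nabla_yG)\,\Delta z ,$$

each at a uniform point of the segment just traversed in $(x,z)$. Clip every coordinate at $\pm h^q\sqrt{n_0n_1}$, and add the average to $\hat g$.

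The mean of $X$ is the change in $\nabla_yg$. Until (2) first fails, Lemma 5.4 gives $\mathbb E\|X\|^2=O(h^{2q})$. We stop the analysis at that time. Over one epoch, clipping causes a total bias of

$$n_0\cdot O\big(h^q/\sqrt{n_0n_1}\big)=O(h^q/\ell^3).$$

In each coordinate, the remaining accumulated error is a martingale. Its increments are bounded by $\bar b=O(h^q/\ell^3)$, and its total conditional variance is at most $\bar V=O(h^{2q}/\ell^6)$.

By Freedman's inequality (1975), such a martingale ever exceeds $t$ in absolute value with probability at most $2\exp(-t^2/(2\bar V+2\bar bt))$. For $t=h^q/\ell$, this is $e^{-\Omega(\ell^2)}$. A union bound shows that (2) holds throughout the run with probability at least $1-\epsilon$.

There are $\widetilde O(\epsilon^{-p})$ iterations, each using $\widetilde O(\epsilon^{-2})$ calls, and $\widetilde O(\epsilon^{-(p-2)})$ epochs, each using $\widetilde O(\epsilon^{-4})$ further calls. The total is $\widetilde O(\epsilon^{-(p+2)})$. ∎
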